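# Minimax Estimation of Peer Effects from a Single Panel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise how accurately peer effects operating through unobserved individual heterogeneity can be estimated from one short panel, when sorting is unrestricted and the covariance of the shocks is unknown. For every network and mobility pattern, the minimax error for contextual and endogenous effects lies between two values of the modulus of a Wasserstein distance, whose arguments differ by a factor of order $\sqrt{\log n}$. For the linear-in-means network with small groups and arbitrary within-group dependence, we obtain the exact rate and a closed-form estimator which attains it. The effective sample size is a sum of conductances in the mobility graph. It never exceeds the number of independent cycles in that graph, and it has this order when leavers are replaced one at a time by other movers.

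**Key words:** Peer effects, panel data, networks, incidental parameters, minimax estimation

## 1. Introduction

This paper determines when, and how accurately, peer effects in unobserved heterogeneity can be estimated from a single short panel. Miraldo, Propper and Rose (2021), henceforth MPR, give conditions on the network and on mobility under which these effects are identified in the presence of correlated effects. Their analysis takes the moments of the outcomes as known, as they would be if the same mobility pattern were observed many times. Applications have only one matched panel, in which every individual and every group brings a new parameter. MPR leave estimation in this setting open.

The difficulty is that a configuration of fixed effects, observed once, can imitate a covariance between shocks. Our first result measures exactly how far this imitation can go. Two values of the peer effects can be told apart if and only if a Wasserstein distance between two convex sets of matrices is large, and a quadratic form in the outcomes then does so. The same distance bounds the minimax estimation error from both sides. This holds for general networks, for contextual and endogenous effects, and for any convex restriction on the covariance of the shocks.

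Our second result is an explicit solution of the canonical case. Let the network be linear-in-means, and let shocks be arbitrarily correlated within a group over both individuals and time. The minimax error is then of exact order $(1+\mathcal I)^{-1/2}$, where $\mathcal I$ depends only on the mobility pattern. Each group contributes to $\mathcal I$ according to how precisely a change in its composition can be measured from outcomes in other groups. Uniformly consistent estimation is possible if and only if $\mathcal I\to\infty$, and an instrumental variables estimator without tuning parameters attains the rate.

Such outside measurement requires cycles in the graph linking individuals to groups. If there are no cycles, no estimator is uniformly consistent, however many individuals move. We exhibit panels with the same numbers of individuals, groups and movers, all identified in the sense of MPR, whose optimal rates range from $n^{-1/2}$ to no convergence at all.

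### 1.1. Related Literature

The model goes back to Mas and Moretti (2009), Arcidiacono et al. (2012) and Cornelissen et al. (2017), and extends that of Abowd et al. (1999). Arcidiacono et al. prove consistency of nonlinear least squares when shocks are uncorrelated and homoskedastic within peer groups. The closest work is that of Hong and Sølvsten, who correct least squares for heteroskedasticity by cross-fitting, and Braun and Verdier (2023), who estimate spillovers from comparisons over time between individuals whose peers changed. These papers give sufficient conditions for particular estimators. To our knowledge, ours are the first minimax lower bounds for this model, and the first necessary and sufficient condition for consistent estimation.

Another strand studies regressions with many fixed effects. Jochmans and Weidner (2019) relate the precision of estimated fixed effects to connectivity, which plays no such role here. Our estimator builds on the leave-out methods of Angrist et al. (1999), Kline et al. (2020), Mikusheva et al. (2025) and Kolesár et al. (2026). The last of these requires the diagonal blocks of the residual projection to be uniformly nonsingular. Here those blocks are always singular, and their positive eigenvalues can be arbitrarily small. The confounding of means with covariances appears in Reiersøl (1950) and, for estimating linear functionals of a covariance matrix, in Yap (2026) and Park and Jung (2026).

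We build estimators from pairwise tests as in Le Cam (1973) and Birgé (2006), and express the error through a modulus as in Donoho and Liu (1991). Juditsky and Nemirovski (2016) construct quadratic tests by convex programming, and Polyanskiy and Wu (2016) bound relative entropy by Wasserstein distances. We use the Bures–Wasserstein distance (see Bhatia et al., 2019) because it is convex and, as we show, gives the correct error exponent even when the fixed effects are unbounded.

Section 2 sets out the model. Section 3 contains the results and two examples, and Section 4 concludes. All proofs are in the Appendix.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the Moore–Penrose inverse and $\operatorname{col}(A)$ for the column space. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Projections are orthogonal. The letters $c$ and $C$ denote positive constants which depend only on the number $\kappa$ introduced below and may change between uses. We write $a\asymp b$ if $cb\le a\le Cb$.

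## 2. Model

There are $N$ individuals, $M$ groups and $T$ periods. The panel may be unbalanced and has $n\ge2$ individual-period observations, each belonging to one group. Let $J$ and $D$ be the $n\times N$ and $n\times M$ matrices of individual and group indicators, with no zero columns. Let $F$ be the $n\times n$ block diagonal matrix whose blocks are the networks in each period. These matrices are known and fixed. Outcomes satisfy

$$y=\psi Fy+(I+\rho F)J\alpha+D\gamma+\epsilon. \tag{2.1}$$

Here $\rho$ is the contextual effect of peers' heterogeneity and $\psi$ is the endogenous effect. The parameter $\theta=(\rho,\psi)$ lies in a known set $\Theta$. Fix $\kappa\ge2$.

**Assumption 1.** $T\le\kappa$ and $\|F\|\le\kappa$. For all $\theta\in\Theta$, we have $|\rho|,|\psi|\le\kappa$ and $\|(I-\psi F)^{-1}\|\le\kappa$.

**Assumption 2.** $\alpha=\mu+\xi$, where $\mu\in\mathbb R^N$ and $\gamma\in\mathbb R^M$ are unknown and unrestricted. The vectors $\xi$ and $\epsilon$ are linear functions of disjoint subvectors of a vector $\eta$, whose entries are independent with mean zero, variance one and $\mathbb E\exp(\eta_j^2/\kappa^2)\le2$. The matrix $\mathbb V[\xi]$ is diagonal with entries in $[1/\kappa,\kappa]$. The matrix $\mathbb V[\epsilon]$ belongs to a known convex set $\mathcal S$, which contains $I$ and whose elements have eigenvalues in $[1/\kappa,\kappa]$.

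The vectors $\mu$ and $\gamma$ allow arbitrary sorting of individuals to groups and to each other. The component $\xi$ ensures that individuals differ, without which $\rho$ cannot be learned.

A *match* is an individual-group pair observed at least once. We consider five leading choices of $\mathcal S$, each subject to the eigenvalue bounds.

| Class | Covariance of the shocks |
|---|---|
| $\mathcal S_{\rm hom}$ | a multiple of the identity |
| $\mathcal S_{\rm obs}$ | diagonal |
| $\mathcal S_{\rm match}$ | zero between different matches |
| $\mathcal S_{\rm group}$ | zero between different groups |
| $\mathcal S_{\rm all}$ | unrestricted |

The class $\mathcal S_{\rm group}$ corresponds to the restriction on shocks in Proposition 4 of MPR. The class $\mathcal S_{\rm all}$ corresponds to using their conditional mean restriction alone.

For a function $\phi:\Theta\to\mathbb R$, the *minimax error* is

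$$r(\phi)=\inf\Big\{r:\ \text{some estimator }\hat\phi\text{ has }\sup\mathbb P\big(|\hat\phi-\phi(\theta)|>r\big)\le\tfrac14\Big\}.$$

The supremum is over all $\theta\in\Theta$ and all distributions satisfying Assumption 2. Estimators and tests may be randomised.

## 3. Estimability

Write the reduced form as $y=m+\Lambda_\theta u$, where $u=(\xi',\epsilon')'$, $m\in V_\theta$ and

$$V_\theta=\operatorname{col}\big((I-\psi F)^{-1}[(I+\rho F)J,\,D]\big),\qquad \Lambda_\theta=(I-\psi F)^{-1}[(I+\rho F)J,\,I].$$

Let $\mathcal U$ be the convex set of values of $\mathbb V[u]$ allowed by Assumption 2. If $(\mu,\gamma)$ is drawn from an arbitrary distribution with finite second moments, the possible values of $\mathbb E[yy']$ form the convex set

$$\mathcal C_\theta=\{\Xi+\Lambda_\theta\Sigma\Lambda_\theta':\ \Xi\succeq0,\ \operatorname{col}(\Xi)\subseteq V_\theta,\ \Sigma\in\mathcal U\}.$$

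Define

$$d(\theta,\theta')^2=\inf\Big\{\operatorname{tr}(A+B-2X):\ A\in\mathcal C_\theta,\ B\in\mathcal C_{\theta'},\ \begin{pmatrix}A&X\\X'&B\end{pmatrix}\succeq0\Big\}. \tag{3.1}$$

Equivalently, $d^2$ is the infimum of $\mathbb E\|x-\tilde x\|^2$ over random vectors with $\mathbb E[xx']\in\mathcal C_\theta$ and $\mathbb E[\tilde x\tilde x']\in\mathcal C_{\theta'}$. It is the least total squared change in the outcomes which turns an explanation by $\theta$ into an explanation by $\theta'$. For each of the five classes above, (3.1) is a semidefinite program. The associated modulus is

$$\omega_\phi(t)=\sup\{|\phi(\theta)-\phi(\theta')|:\ d(\theta,\theta')\le t\}.$$

Let $e(\theta,\theta')$ be the infimum, over tests of $\theta$ against $\theta'$, of the sum of the two worst-case error probabilities.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For all $\theta\ne\theta'$ in $\Theta$,*

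$$\tfrac12\exp\big(-C\,d(\theta,\theta')^2\big)\le e(\theta,\theta')\le C\exp\big(-c\,d(\theta,\theta')^2\big).$$

*The upper bound is attained by comparing a quadratic form in $y$ with a threshold.*

*(b) For every $\phi$,*

$$\tfrac12\,\omega_\phi(c)\le r(\phi)\le2\,\omega_\phi\big(C\sqrt{\log n}\big).$$

*There is one estimator $\hat\theta$ such that, with probability at least $1-n^{-2}$, the error of $\phi(\hat\theta)$ obeys the upper bound for all $\phi$ simultaneously.*

Theorem 1 places no condition on group sizes, leverage or connectivity, and it allows links between groups. Along a sequence of panels, uniform consistency for $\phi$ requires that, for each $\delta>0$,

$$\inf\{d(\theta,\theta'):|\phi(\theta)-\phi(\theta')|\ge\delta\}\to\infty.$$

It suffices that this divergence be faster than $\sqrt{\log n}$. The proof is unchanged if covariates are added, or if $(\mu,\gamma)$ is confined to a linear subspace, as in random effects approaches such as Graham (2008).

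We now make the bounds explicit. By the *baseline model* we mean $\Theta=[-1,1]\times\{0\}$ with a network that has no links between groups and whose rows sum to one. We write $r$ for the minimax error for $\rho$.

The *mobility graph* has individuals and groups as vertices and matches as edges. A *circulation* is a vector of weights on the matches which sums to zero at every vertex. The circulations form a space $\mathcal H$ whose dimension is the number of independent cycles,

$$\beta=\#\text{matches}-N-M+\#\text{connected components}.$$

**Corollary 1.1.** *In the baseline model, for every network and mobility pattern:*

1. *$r\ge c\,n^{-1/2}$ for every $\mathcal S$;*
2. *$r\ge c\,\{n(1+\beta)\}^{-1/4}$ for $\mathcal S_{\rm match}$;*
3. *$r\ge c\,(1+\beta)^{-1/2}$ for $\mathcal S_{\rm group}$;*
4. *$r\ge c$ for $\mathcal S_{\rm all}$.*

By part 4, the conditional mean restriction alone never supports uniformly consistent estimation from a single panel, by least squares or by any other method. Example 1 below shows that each of the four bounds is attained.

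### 3.1. Time-varying Correlated Effects

The class $\mathcal S_{\rm group}$ allows serial correlation, match effects and random group-by-period shocks of unknown form. We now find the exact rate for this class under the linear-in-means network, for which $F$ replaces each observation by the mean of its group in that period.

**Assumption 3.** The network is linear-in-means. No group has more than $\kappa$ members in any period. Any two successive periods in which a group is observed have a member of that group in common.

For a vector $f$ indexed by matches, let $f_g$ be its subvector for group $g$. Let $\iota_{gt}$ be the vector on the matches of $g$ which averages over the members present in period $t$. The changes in the composition of $g$ span the space

$$\mathcal X_g=\operatorname{span}\{\iota_{gt}-\iota_{gs}:\ g\text{ is observed in periods }s\text{ and }t\}.$$

Define

$$\pi_g=\max\{\|f_g\|^2:\ f\in\mathcal H,\ \|f\|\le1,\ f_g\in\mathcal X_g\},\qquad \mathcal I=\sum_{g=1}^M\pi_g. \tag{3.2}$$

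To interpret $\pi_g$, note that every circulation satisfies

$$\sum_i f_{ig}\alpha_i=-\sum_{h\ne g}\sum_i f_{ih}\alpha_i.$$

If $f_g\in\mathcal X_g$, the left side is a change in peer quality in group $g$. The right side is a sum of comparisons between coworkers in other groups, so it can be measured without using any shock to $g$. The number $\pi_g$ records the precision of the best such measurement.

For example, suppose that the only change in $g$ is that $j$ replaces $i$. Then $\pi_g=2/(2+\mathcal R)$, where $\mathcal R$ is the effective resistance between $i$ and $j$ in the mobility graph with $g$ deleted.

**Theorem 2.** *In the baseline model, under Assumptions 1–3 and with $\mathcal S=\mathcal S_{\rm group}$,*

$$r\asymp(1+\mathcal I)^{-1/2}.$$

*Along any sequence of panels with $\kappa$ fixed, $\rho$ can be estimated uniformly consistently if and only if $\mathcal I\to\infty$.*

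When $\mathcal I=0$, the proof gives distinct values of $\rho$ which generate exactly the same distribution of $y$, under Gaussian distributions for the individual and group effects. When vacancies are filled one at a time, the rate reduces to a count.

**Corollary 2.1.** *Under the conditions of Theorem 2, $\mathcal I\le\beta$. Suppose in addition that the panel is balanced, that nobody moves more than once, and that between consecutive periods each group either keeps its members or replaces exactly one. Then $\mathcal I\ge\beta/(2T)$, and hence $r\asymp(1+\beta)^{-1/2}$.*

### 3.2. Estimation

Let $E$ be the matrix of match indicators, with one row per observation. Let $W=I-D(D'D)^{-1}D'$ and $R=WFE$. Form

$$w=\big((I-F)E\big)^+y,\qquad b=R^+y.$$

The vector $w$ estimates individual heterogeneity from comparisons between contemporaneous coworkers, which are free of the peer effect. The vector $b$ uses changes over time in group mean outcomes, which equal $1+\rho$ times the changes in peer quality, plus noise.

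Let $H$ be the projection onto $\mathcal H$, and let $H_g$ be its diagonal block for group $g$. Let $\Pi_g$ be the projection onto $\mathcal X_g$, and put $\Pi_g^\perp=I-\Pi_g$. Define

$$L_g=\Pi_g-(\Pi_g^\perp H_g\Pi_g^\perp)^+H_g\Pi_g,\qquad K_g=L_g'H_gL_g.$$

The matrix $K_g$ is the shorted operator of Anderson and Trapp (1975). Let $\Pi$, $L$ and $K$ be the block diagonal matrices with these blocks. The estimator is

$$\hat\rho=\frac{b'Zw}{w'Zw}-1,\qquad Z=K-2L'H+L'HL, \tag{3.3}$$

with $\hat\rho=0$ if the denominator vanishes.

The diagonal blocks of $Z$ are zero, so the instrument for a group uses only outcomes in other groups. The part $K-L'H$ is a leave-out correction of the kind used by Kline et al. (2020). The remaining part, $L'HL-L'H$, keeps the noise in the first stage small relative to its signal under arbitrary sorting.

**Proposition 3.** *Under the conditions of Theorem 2, if $\mathcal I>0$ then, for all $x>0$,*

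$$\sup\mathbb P\big(|\hat\rho-\rho|>x\,\mathcal I^{-1/2}\big)\le C/x^2+C/\mathcal I.$$

The estimator does not depend on $\kappa$, and the proof uses only the fourth moments of $\eta$.

### 3.3. Examples

**Example 1: Rings.** Let $T=2$, let the network be linear-in-means, and let every group have three members. Arrange the groups in $M/\ell$ rings of length $\ell\ge2$. Two members of each group stay, and the third moves to the next group in the ring.

The numbers of individuals, groups and movers do not depend on $\ell$. For every $\ell$, the mean of $y$ determines $\rho$ as soon as two movers in some ring have different values of $\mu_i$. However, $\pi_g=1/\ell$ and $\mathcal I=\beta=M/\ell$.

**Proposition 4.** *In Example 1, uniformly in $M$ and $\ell$, the minimax error has the following order.*

| $\mathcal S_{\rm hom}$ | $\mathcal S_{\rm obs}$ or $\mathcal S_{\rm match}$ | $\mathcal S_{\rm group}$ | $\mathcal S_{\rm all}$ |
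|---|---|---|---|
| $M^{-1/2}$ | $\ell^{1/4}M^{-1/2}$ | $\ell^{1/2}M^{-1/2}$ | $1$ |

Pairwise exchanges ($\ell=2$) give the parametric rate even with group shocks. A single ring ($\ell=M$) is the only connected design, and it is the worst. There, heteroskedasticity alone slows the rate to $M^{-1/4}$, and group shocks rule out consistency.

**Example 2: An identifying pattern which is not estimable.** In Example 1 of MPR, two individuals start in different groups and one joins the other. The mobility graph is a tree. A panel made of many disjoint copies of this pattern therefore has $\beta=0$, and under $\mathcal S_{\rm group}$ the minimax error does not shrink with the number of copies. Averaging over copies recovers $\rho$ when they share a common nonconstant $\mu$. It can fail when each copy has its own.

## 4. Conclusion

This paper has characterised what one short panel reveals about peer effects in unobserved heterogeneity. For general networks the answer is given by a convex program. For the linear-in-means network with group shocks it is given by the index $\mathcal I$, which can be computed before any outcomes are collected. In designing a secondment programme, many short exchanges are more informative than one long rotation.

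Three limitations remain. The estimator in Theorem 1 is a theoretical construction, and we do not know whether the logarithm in its bound is needed. We have not derived the limiting distribution of (3.3). Finally, the lower bounds use the fact that $\mu$ and $\gamma$ are unrestricted. The distributions behind Corollary 1.1 and Theorem 2 have bounded outcome variances, but $\alpha$ and $\gamma$ may drift in opposite directions along long paths in the mobility graph. Restrictions on sorting can therefore add information.

## References

Abowd, J., F. Kramarz and D. Margolis (1999), "High wage workers and high wage firms," *Econometrica* 67.

Anderson, W. and G. Trapp (1975), "Shorted operators II," *SIAM Journal on Applied Mathematics* 28.

Angrist, J., G. Imbens and A. Krueger (1999), "Jackknife instrumental variables estimation," *Journal of Applied Econometrics* 14.

Arcidiacono, P., G. Foster, N. Goodpaster and J. Kinsler (2012), "Estimating spillovers using panel data, with an application to the classroom," *Quantitative Economics* 3.

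Bhatia, R., T. Jain and Y. Lim (2019), "On the Bures–Wasserstein distance between positive definite matrices," *Expositiones Mathematicae* 37.

Birgé, L. (2006), "Model selection via testing," *Annales de l'IHP Probabilités et Statistiques* 42.

Braun, M. and V. Verdier (2023), "Estimation of spillover effects with matched data or longitudinal network data," *Journal of Econometrics* 233.

Cornelissen, T., C. Dustmann and U. Schönberg (2017), "Peer effects in the workplace," *American Economic Review* 107.

Donoho, D. and R. Liu (1991), "Geometrizing rates of convergence, II," *Annals of Statistics* 19.

Graham, B. (2008), "Identifying social interactions through conditional variance restrictions," *Econometrica* 76.

Hong, L. and M. Sølvsten, "Estimation and inference in a peer effects model under heteroskedasticity," working paper.

Jochmans, K. and M. Weidner (2019), "Fixed-effect regressions on network data," *Econometrica* 87.

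Juditsky, A. and A. Nemirovski (2016), "Hypothesis testing via affine detectors," *Electronic Journal of Statistics* 10.

Kline, P., R. Saggio and M. Sølvsten (2020), "Leave-out estimation of variance components," *Econometrica* 88.

Kolesár, M., P. Min, W. Wang and Y. Zhang (2026), "Cluster-robust inference for quadratic forms," arXiv:2602.13537.

Le Cam, L. (1973), "Convergence of estimates under dimensionality restrictions," *Annals of Statistics* 1.

Mas, A. and E. Moretti (2009), "Peers at work," *American Economic Review* 99.

Matoušek, J. (2002), *Lectures on Discrete Geometry*, Springer.

Mikusheva, A., M. Sølvsten and B. Jing (2025), "Estimation and exclusion restrictions in clustered linear models," arXiv:2508.12860.

Miraldo, M., C. Propper and C. Rose (2021), "Identification of peer effects using panel data," arXiv:2108.11545.

Park, Y. and H. Jung (2026), "Minimax testing and estimation of weighted covariance on dependency graphs with unknown means," arXiv:2611.36490.

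Polyanskiy, Y. and Y. Wu (2016), "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Transactions on Information Theory* 62.

Reiersøl, O. (1950), "Identifiability of a linear relation between variables which are subject to error," *Econometrica* 18.

Rudelson, M. and R. Vershynin (2013), "Hanson–Wright inequality and sub-gaussian concentration," *Electronic Communications in Probability* 18.

Sion, M. (1958), "On general minimax theorems," *Pacific Journal of Mathematics* 8.

Stewart, G. (1989), "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* 112.

Tsybakov, A. (2009), *Introduction to Nonparametric Estimation*, Springer.

Yap, L. (2026), "Variance estimation with dependence and heterogeneous means," arXiv:2603.11497.

## Appendix

We have $\|J\|,\|E\|\le\sqrt T$. By Assumptions 1 and 2 and the resolvent identity, there is $\lambda=\lambda(\kappa)>0$ such that, for all $\Sigma\in\mathcal U$,

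$$\lambda I\preceq\Lambda_\theta\Sigma\Lambda_\theta'\preceq CI,\qquad \|\Lambda_\theta-\Lambda_{\theta'}\|\le C\|\theta-\theta'\|. \tag{A.1}$$

Taking $x=\Lambda_\theta z$ and $\tilde x=\Lambda_{\theta'}z$ with $z$ standard normal gives

$$d(\theta,\theta')\le C\sqrt n\,\|\theta-\theta'\|. \tag{A.2}$$

For a vector $v$ and a square matrix $B$, put $\Upsilon=v'\eta+\eta'B\eta-\operatorname{tr}B$ and $\varsigma^2=\|v\|^2+\|B\|_F^2$. Bounded fourth moments give the first bound below. The Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013) give the second:

$$\mathbb E\Upsilon^2\le C\varsigma^2,\qquad \mathbb P(|\Upsilon|>x)\le4\exp\big(-c\min\{x^2/\varsigma^2,\ x/\|B\|\}\big). \tag{A.3}$$

### Proof of Theorem 1

*Step 1: lower bounds.* Take $\delta>d(\theta,\theta')$. Choose $x,\tilde x$ with $A=\mathbb E[xx']\in\mathcal C_\theta$, $B=\mathbb E[\tilde x\tilde x']\in\mathcal C_{\theta'}$ and $\mathbb E\|z\|^2\le\delta^2$, where $z=x-\tilde x$. Then

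$$A-B=\mathbb E[zx']+\mathbb E[\tilde xz'].$$

The entries of $A^{-1/2}x$ are orthonormal in $L^2$, as are those of $B^{-1/2}\tilde x$. Since $A,B\succeq\lambda I$, Bessel's inequality gives

$$\|B^{-1/2}(A-B)A^{-1/2}\|_F\le2\delta/\sqrt\lambda.$$

The two Kullback–Leibler divergences between $\mathcal N(0,A)$ and $\mathcal N(0,B)$ sum to half the square of the left side. Each is therefore at most $2\delta^2/\lambda$.

Write $A=\Xi+\Lambda_\theta\Sigma\Lambda_\theta'$. The law $\mathcal N(0,A)$ is a mixture of Gaussian distributions in the model at $\theta$, obtained by drawing $m\sim\mathcal N(0,\Xi)$. The same holds for $\mathcal N(0,B)$ at $\theta'$. Thus $e(\theta,\theta')\ge1-\mathrm{TV}$, where TV is the total variation distance between the two mixtures.

The inequality $1-\mathrm{TV}\ge\frac12\exp(-\mathrm{KL})$ gives the lower bound in (a). Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives $e(\theta,\theta')\ge2/3$ whenever $d<\sqrt\lambda/3$. (For both inequalities see Tsybakov, 2009, Chapter 2.) An estimator whose error is below $|\phi(\theta)-\phi(\theta')|/2$ with probability at least $3/4$ would give $e\le1/2$. This proves the lower bound in (b).

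*Step 2: a separating quadratic form.* Write $d=d(\theta,\theta')$. For symmetric $Q$, $A\in\mathcal C_\theta$ and $B\in\mathcal C_{\theta'}$, define

$$\Phi(Q;A,B)=\operatorname{tr}Q(A-B)-\tfrac12\operatorname{tr}Q^2(A+B).$$

Given $A$ and $B$, let $S=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$. This matrix is positive definite and $SAS=B$. Taking $\tilde x=Sx$ shows that

$$\delta^2:=\operatorname{tr}\big((I-S)^2A\big)\ge d^2.$$

The matrix $Q=(I-S)(I+S)^{-1}$ commutes with $S$ and has $\|Q\|\le1$. It satisfies

$$\operatorname{tr}Q(A-B)=\operatorname{tr}Q(I-S^2)A=\delta^2,$$

$$\operatorname{tr}Q^2(A+B)=\operatorname{tr}Q^2(I+S^2)A\le\operatorname{tr}Q^2(I+S)^2A=\delta^2.$$

Hence $\max_{\|Q\|\le1}\Phi(Q;A,B)\ge d^2/2$ for every pair $(A,B)$.

The function $\Phi$ is continuous, concave in $Q$ on a compact convex set, and linear in $(A,B)$ on a convex set. By the minimax theorem (Sion, 1958), a single $Q$ with $\|Q\|\le1$ satisfies $\Phi(Q;A,B)\ge d^2/2$ for all pairs. Let $q$ be the midpoint of $\inf_A\operatorname{tr}(Q-Q^2/2)A$ and $\sup_B\operatorname{tr}(Q+Q^2/2)B$. Then

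$$\operatorname{tr}QA-q\ \ge\ d^2/4+\tfrac12\operatorname{tr}Q^2A\qquad\text{for all }A\in\mathcal C_\theta. \tag{A.4}$$

The same inequality holds on $\mathcal C_{\theta'}$ with $(-Q,-q)$ in place of $(Q,q)$. Fix one such $(Q,q)$ for each unordered pair. Say that $\theta$ *beats* $\theta'$ if $y'Qy>q$, and that $\theta'$ beats $\theta$ if $y'Qy<q$.

*Step 3: error of the comparison.* Let $O_\theta$ be the projection onto $V_\theta^\perp$. Suppose that $y$ is generated at $\theta$ with mean $m$, and that $\theta_0\in\Theta$ satisfies

$$\|\theta_0-\theta\|\le1/n,\qquad \|O_{\theta_0}m\|\le1. \tag{A.5}$$

We claim that, for every $\theta_1\ne\theta_0$,

$$\mathbb P(\theta_0\text{ does not beat }\theta_1)\le C\exp\big(-c\,d(\theta_0,\theta_1)^2\big). \tag{A.6}$$

Let $(Q,q)$ and $d$ refer to the pair $(\theta_0,\theta_1)$. Put $m_0=m-O_{\theta_0}m$ and $\Sigma=\mathbb V[u]$. Apply (A.4) to $A=m_0m_0'+\Lambda_{\theta_0}\Sigma\Lambda_{\theta_0}'\in\mathcal C_{\theta_0}$. By (A.1) and (A.5),

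$$\big|\operatorname{tr}Q(\Lambda_\theta\Sigma\Lambda_\theta'-\Lambda_{\theta_0}\Sigma\Lambda_{\theta_0}')\big|\le C,$$

$$m'Qm\ge m_0'Qm_0-2\|Qm_0\|-1\ge m_0'Qm_0-\tfrac14\|Qm_0\|^2-5.$$

Also $\operatorname{tr}Q^2A\ge\|Qm_0\|^2+\lambda\|Q\|_F^2$ and $\|Qm_0\|^2\ge\frac12\|Qm\|^2-1$. Combining these bounds, for some constant $C_1$,

$$\tau:=\mathbb E[y'Qy]-q\ \ge\ d^2/4+c\big(\|Qm\|^2+\|Q\|_F^2\big)-C_1.$$

If $d^2<8C_1$, then (A.6) is trivial. Otherwise $\tau\ge d^2/8+c(\|Qm\|^2+\|Q\|_F^2)$. The variable $y'Qy-\mathbb E[y'Qy]$ then has the form in (A.3), with $\varsigma^2\le C\tau$ and $\|B\|\le C$. Taking $x=\tau/2$ proves (A.6).

The case $\theta_0=\theta$ gives the upper bound in (a).

*Step 4: a finite set of candidates.* Because $m$ is unbounded, a fixed grid need not contain a point satisfying (A.5). We therefore let the grid depend on the data. We may assume that $n$ exceeds a constant depending on $\kappa$. Otherwise (A.2) bounds all distances by $C\sqrt{\log n}$, and any estimator with values in $\Theta$ satisfies (b).

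For $v\in\mathbb Z^n$, consider those $\vartheta\in\Theta$ with $\|O_\vartheta v\|\le n^4$. Give each a label, obtained by rounding all entries of $\vartheta$, $O_\vartheta$ and $O_\vartheta v$ down to multiples of $n^{-6}$. Let $\Theta(v)$ contain one representative of each label. We show that

$$|\Theta(v)|\le n^{30}. \tag{A.7}$$

Replacing the inverse in the definition of $V_\vartheta$ by the adjugate shows that $V_\vartheta=\operatorname{col}(X_\vartheta)$, where the entries of $X_\vartheta$ are polynomials in $\vartheta$ of degree at most $n$. On the set where $X_\vartheta$ has rank $k$, write the characteristic polynomial of $X_\vartheta X_\vartheta'$ as $x^{n-k}p_\vartheta(x)$. On this set,

$$O_\vartheta=p_\vartheta(X_\vartheta X_\vartheta')/p_\vartheta(0).$$

This is a ratio of polynomials in $\vartheta$ of degree at most $2n^2$, and the denominator has constant sign. All rounded quantities lie in $[-n^4,n^4]$. Given $k$, the label is therefore determined by the signs of at most $Cn^{12}$ polynomials of degree at most $2n^2$ in two variables.

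Any $s\ge2$ polynomials of degree at most $\Delta$ in two variables have at most $(25\Delta s)^2$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Summing over $k$ gives at most $Cn^{29}$ labels, which proves (A.7).

Now suppose that $\|v-m\|\le n^4$. Since $O_\theta m=0$, the true $\theta$ receives a label. Its representative $\theta_0$ satisfies $\|\theta_0-\theta\|\le2n^{-6}$ and

$$\|O_{\theta_0}m\|\le\|(O_{\theta_0}-O_\theta)v\|+\|O_{\theta_0}-O_\theta\|\,\|v-m\|\le n^{-11/2}+n^{-1}.$$

So (A.5) holds for $\theta_0$.

*Step 5: the estimator.* Draw $\zeta\sim\mathcal N(0,n^6I)$ independently of $y$, and let $v=\lfloor y+\zeta\rfloor$ entrywise. Put $t=C_2\sqrt{\log n}$. Let $\hat\theta$ be an element of $\Theta(v)$ which beats every $\vartheta\in\Theta(v)$ with $d(\hat\theta,\vartheta)>t$. If there is none, let $\hat\theta$ be a fixed point of $\Theta$.

Replacing $v$ by $\lfloor m+\zeta\rfloor$ changes the joint law of $(y,v)$ by at most $\mathbb E\|y-m\|/(2n^3)\le Cn^{-5/2}$ in total variation. After this replacement, $v$ is independent of $y$, and $\|v-m\|\le n^4$ except with probability at most $e^{-n}$.

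Condition on such a $v$. By (A.6) and (A.7), the representative $\theta_0$ beats every candidate at distance greater than $t$, except with probability $Cn^{30}e^{-ct^2}$. For $C_2$ and $n$ large, the three exceptional probabilities sum to at most $n^{-2}$.

Two candidates cannot beat each other, so on the remaining event $d(\hat\theta,\theta_0)\le t$. By (A.2), also $d(\theta_0,\theta)\le t$. Hence $|\phi(\hat\theta)-\phi(\theta)|\le2\omega_\phi(t)$ for every $\phi$. ∎

### Proof of Corollary 1.1

We first describe a convenient subset of $\mathcal C_\rho$. Let $J_0$ and $D_0$ be the individual and group indicators of the matches, so that $EJ_0=J$ and $ED_0=D$. Then $P=I-H$ is the projection onto $\mathcal H^\perp=\operatorname{col}[J_0,D_0]$.

In the baseline model $FD=D$. Hence $R=WFE$ satisfies $RD_0=0$. Both $E$ and $R$ are block diagonal by group. Put

$$B_\rho=J_0+\rho D_0(D'D)^{-1}D'FJ.$$

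Direct multiplication gives

$$(I+\rho F)J\alpha+D\gamma=(E+\rho R)a,\qquad a=B_\rho\alpha+D_0\gamma. \tag{A.8}$$

As $(\alpha,\gamma)$ varies, $a$ ranges over $\mathcal H^\perp$. Since $E'E\succeq I$, we have $\|D_0(D'D)^{-1}D'\|\le1$. Thus $B_\rho B_\rho'\preceq\sigma P$ for all $|\rho|\le1$ and some $\sigma=\sigma(\kappa)$.

Call $\Gamma$ *admissible* if $\Gamma=P\Gamma P\succeq\sigma P$, and write

$$\Omega(\rho,\Gamma)=(E+\rho R)\Gamma(E+\rho R)'.$$

For admissible $\Gamma$ and $\Sigma\in\mathcal S$, we have $\Omega(\rho,\Gamma)+\Sigma\in\mathcal C_\rho$. To see this, take $\mathbb V[\xi]=I$ and $\Xi=\Omega(\rho,\Gamma-B_\rho B_\rho')$.

Next, let $A,B\succeq\lambda I$ and $S=A^{1/2}-B^{1/2}$. Then $A-B=A^{1/2}S+SB^{1/2}$. Taking the inner product with $S$ gives $\|S\|_F\le\|A-B\|_F/(2\sqrt\lambda)$. Using $x=A^{1/2}z$ and $\tilde x=B^{1/2}z$ with $z$ standard normal, we obtain the following rule for admissible $\Gamma_1,\Gamma_2$:

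$$\Omega(\rho_1,\Gamma_1)-\Omega(\rho_2,\Gamma_2)=\Delta_1+\Delta_2,\quad I+\Delta_1\in\mathcal S\quad\Longrightarrow\quad d(\rho_1,\rho_2)\le C\|\Delta_2\|_F. \tag{A.9}$$

Each part of the corollary follows from Theorem 1(b) once we find a suitably separated pair with $d\le c$.

*Part 1.* This follows from (A.2).

*Part 4.* Take $\Delta_1=\Omega(\rho,\sigma P)-\Omega(0,\sigma P)$, which has norm at most $C|\rho|$. Then $d(\rho,0)=0$ for $|\rho|\le c$.

*Part 3.* Split the same difference using $P=I-H$. The part $\Delta_1=\Omega(\rho,\sigma I)-\Omega(0,\sigma I)$ is block diagonal by group, with norm at most $C|\rho|$. The remainder has Frobenius norm at most $C|\rho|\,\|H\|_F=C|\rho|\sqrt\beta$. Take $\rho=c(1+\beta)^{-1/2}$.

*Part 2.* Let $Y$ be a diagonal matrix of zeros and ones with $RY=R$ and $HY=H$. Here we take $Y=I$, and another choice is used for Proposition 4. For $s\ge\sigma$, the matrix $\Gamma_s=\sigma(I-Y)+s(Y-H)$ is admissible, and $R\Gamma_s=sRP$. For $\delta>0$, the terms linear in $\rho$ cancel in the difference

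$$\Omega\Big(\frac{\rho}{1+\delta},\Gamma_{\sigma(1+\delta)}\Big)-\Omega(\rho,\Gamma_\sigma)=\sigma\delta\,EYE'-\sigma\delta\,EHE'-\frac{\sigma\rho^2\delta}{1+\delta}RPR'. \tag{A.10}$$

The first term on the right is block diagonal by match, with norm at most $C\delta$. The other two have Frobenius norm at most $C\delta(\sqrt\beta+\rho^2\sqrt n)$.

Take $\delta=c(1+\beta)^{-1/2}$ and $\rho=\{(1+\beta)/n\}^{1/4}\le1$. By (A.9) the two values of the peer effect have $d\le c$. They differ by $\rho\delta/(1+\delta)\ge c\{n(1+\beta)\}^{-1/4}$. ∎

### Proofs of Theorem 2 and Proposition 3

Under Assumption 3, the row space of $R$ is $\bigoplus_g\mathcal X_g$, so $R^+R=\Pi$ and $R\Pi=R$. A group has at most $\kappa^2$ matches. Up to relabelling, its membership history therefore takes one of finitely many forms. In particular, $R^+$ and $((I-F)E)^+$ have norm at most $C$.

**Lemma A.** *The following hold.*

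1. *$\Pi L=\Pi$, $L\Pi=L$, $H_gL_g=L_g'H_g=K_g$ and $0\preceq K_g\preceq H_g$.*
2. *$\mathcal I\le\operatorname{tr}K=\|HL\|_F^2\le T\,\mathcal I$.*
3. *$\|L\|\le C$.*

*Proof.* By construction, $L_ga$ is the shortest minimiser of $\tilde a'H_g\tilde a$ subject to $\Pi_g\tilde a=\Pi_ga$. This gives the first two identities and $0\preceq K_g\preceq H_g$. The first-order condition is $\Pi_g^\perp H_gL_g=0$. Since $I-L_g=\Pi_g^\perp(I-L_g)$, it implies $(I-L_g)'H_gL_g=0$. This proves part 1.

For part 2, extend vectors on the matches of $g$ by zeros, and let $\mathcal X_g^\perp$ be the orthogonal complement of $\mathcal X_g$ among such vectors. Then

$$a'K_ga=\min_{v\in\mathcal X_g^\perp}\|H(a+v)\|^2.$$

This is the squared length of the projection of $a$ onto the orthogonal complement of $H\mathcal X_g^\perp$ in $\mathcal H$. That complement is $\{f\in\mathcal H:f_g\in\mathcal X_g\}$. Hence $\|K_g\|=\pi_g$. Moreover $K_g$ has rank at most $\dim\mathcal X_g<T$, and $\|HL\|_F^2=\sum_g\operatorname{tr}L_g'H_gL_g$. This proves part 2.

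For part 3, we first show that $H_g$ is a weighted graph Laplacian. Its rows sum to zero because $HD_0=0$.

To sign its off-diagonal entries, let $\mathbf e$ be the indicator of a match $(i,g)$. The entry of $P\mathbf e$ at a match $(j,h)$ can be written as $x_j-z_h$, for some potentials $x$ and $z$ on the vertices. Since $\mathbf e-P\mathbf e$ is a circulation, the potential equals the average over its neighbours at every vertex other than $i$ and $g$. At $i$ it exceeds that average. By the minimum principle, its minimum over the connected component is attained at $g$. So the entry of $H\mathbf e$ at $(j,g)$, for $j\ne i$, equals $z_g-x_j\le0$. It follows that

$$\tilde a'H_g\tilde a=\sum_{j<k}h_{jk}(\tilde a_j-\tilde a_k)^2\qquad\text{with all }h_{jk}\ge0.$$

We use the following theorem of Stewart (1989): if $X$ has full column rank, then $\|(X'\Delta X)^{-1}X'\Delta\|$ is bounded over all positive definite diagonal matrices $\Delta$.

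For $\delta>0$, minimise

$$\sum_{j<k}(h_{jk}+\delta)(\tilde a_j-\tilde a_k)^2+\delta\|\tilde a\|^2\qquad\text{over }\tilde a\in\Pi_ga+\mathcal X_g^\perp.$$

This is a weighted least squares problem whose design matrix has full column rank and depends only on $\mathcal X_g$. There are finitely many possible $\mathcal X_g$. The solution therefore has norm at most $C\|a\|$, whatever the weights. Any limit point as $\delta\to0$ minimises $\tilde a'H_g\tilde a$ under the same constraint. Since $L_ga$ is the shortest minimiser, $\|L_ga\|\le C\|a\|$. ∎

*Lower bound in Theorem 2.* We choose the sorting so that changes in peer quality are almost uncorrelated with the effects in other groups. Put $\bar L=I-L$ and

$$\Gamma=2\sigma\big\{(PL)(PL)'+(P\bar LP)(P\bar LP)'\big\}.$$

Since $P=PLP+P\bar LP$, we have

$$P\preceq2(PLP)(PLP)'+2(P\bar LP)(P\bar LP)'\preceq\Gamma/\sigma.$$

So $\Gamma$ is admissible. Now $PL=L-HL$. Also $\Pi\bar L=0$ and $HP=0$, which give $\Pi P\bar LP=\Pi HLP$. Therefore

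$$\Pi\Gamma=2\sigma\big\{\Pi(L-HL)(L-HL)'+\Pi HLP\bar L'P\big\}=2\sigma\,\Pi LL'+\Delta,$$

where $\|\Delta\|_F\le C\|HL\|_F\le C\sqrt{\mathcal I}$ by Lemma A.

Because $R=R\Pi$, the difference $\Omega(\rho,\Gamma)-\Omega(0,\Gamma)$ equals $\Delta_1+\Delta_2$, with

$$\Delta_1=2\sigma\big\{\rho(RLL'E'+ELL'R')+\rho^2RLL'R'\big\},$$

$$\Delta_2=\rho(R\Delta E'+E\Delta'R')+\rho^2R\Delta R'.$$

The matrix $\Delta_1$ is symmetric and block diagonal by group, with norm at most $C|\rho|$. By (A.9), $d(\rho,0)\le C|\rho|\sqrt{\mathcal I}$ for $|\rho|\le c$. Theorem 1(b) now gives $r\ge c(1+\mathcal I)^{-1/2}$. If $\mathcal I=0$, then $\Delta_2=0$ and the two Gaussian mixtures coincide.

*Proof of Proposition 3.* By (A.8), $y=(E+\rho R)a+\epsilon$ with $a\in\mathcal H^\perp$. Put $A_0=((I-F)E)^+$. Under Assumption 3, $F$ and $WF$ are projections and $(I-F)R=0$. Hence $A_0R=0$ and $R^+E=R^+R=\Pi$.

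Because successive memberships overlap, the null space of $(I-F)E$ is $\operatorname{col}(D_0)$. So $a^\circ=A_0Ea$ is $a$ with its group means removed. In particular, $a^\circ\in\mathcal H^\perp$ and $\Pi a^\circ=\Pi a$. Thus

$$w=a^\circ+\nu,\qquad b=(1+\rho)\Pi a^\circ+R^+\epsilon,\qquad\text{where }\nu=A_0\epsilon.$$

Put $\tilde\nu=R^+\epsilon-(1+\rho)\nu$. Since $\Pi Z=Z$, whenever $w'Zw\ne0$,

$$\hat\rho-\rho=\frac{\tilde\nu'Zw}{w'Zw}. \tag{A.11}$$

By Lemma A, the diagonal blocks of $Z$ are $K_g-2K_g+K_g=0$, and $\|Z\|_F^2\le C\mathcal I$. Using $Ha^\circ=0$,

$$Za^\circ=Ka+L'HLa,\qquad Z'a^\circ=Ka-2HLa+L'HLa,$$

$$s:=a^{\circ\prime}Za^\circ=a'Ka+\|HLa\|^2.$$

Since $0\preceq K\preceq I$ and $\|L\|\le C$, it follows that $\|Za^\circ\|^2+\|Z'a^\circ\|^2\le Cs$.

The vectors $\nu$ and $\tilde\nu$ are images of $\epsilon$ under bounded maps which are block diagonal by group. Under $\mathcal S_{\rm group}$ we therefore have $\mathbb E[\nu'Z\nu]=\mathbb E[\tilde\nu'Z\nu]=0$. By (A.3),

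$$\mathbb E\big[(\tilde\nu'Zw)^2\mid\xi\big]+\mathbb E\big[(w'Zw-s)^2\mid\xi\big]\le C(s+\mathcal I). \tag{A.12}$$

It remains to bound $s$ from below. Since $KD_0=0$, we have $s\ge\alpha'K^*\alpha$, where $K^*=J_0'KJ_0$. This matrix satisfies $0\preceq K^*\preceq TI$. It also has $\operatorname{tr}K^*=\operatorname{tr}K\ge\mathcal I$, because the matches of one group involve distinct individuals. Hence

$$\mathbb E[\alpha'K^*\alpha]\ge\mu'K^*\mu+\operatorname{tr}K^*/\kappa.$$

By (A.3), the variance of $\alpha'K^*\alpha$ is at most $C$ times its mean. Chebyshev's inequality gives

$$\mathbb P\big(\alpha'K^*\alpha<\mathcal I/(2\kappa)\big)\le C/\mathcal I. \tag{A.13}$$

Condition on a value of $\xi$ with $s\ge\mathcal I/(2\kappa)$. By (A.12), the event $w'Zw<s/2$ has probability at most $C/\mathcal I$. The event $|\tilde\nu'Zw|>x\,\mathcal I^{-1/2}s/2$ has probability at most $C/x^2$. With (A.11), this proves Proposition 3.

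*Upper bound in Theorem 2.* If $\mathcal I$ exceeds a large constant, Proposition 3 gives $r\le C\mathcal I^{-1/2}$. Otherwise the estimator $0$ gives $r\le1$. Proposition 3 also gives uniform consistency when $\mathcal I\to\infty$, and the lower bound rules it out otherwise. ∎

### Proof of Corollary 2.1

By Lemma A, $\mathcal I\le\operatorname{tr}K\le\operatorname{tr}H=\beta$.

For the converse, let $k_g<T$ be the number of replacements in group $g$. Circulations vanish on the matches of individuals who never move, so $H_g=0$ if $k_g=0$.

Suppose that $k=k_g\ge1$. The group has $2k$ matches with movers. Both $\operatorname{col}(H_g)$ and the $k$-dimensional space $\mathcal X_g$ lie in the space of zero-sum vectors on these matches, which has dimension $2k-1$. Let $\lambda_1\ge\dots\ge\lambda_{2k-1}$ be the eigenvalues of $H_g$ on this space.

A circulation takes opposite values on the two matches of a mover. Hence $\|f_g\|^2\le\|f\|^2/2$ for all $f\in\mathcal H$, and so $\lambda_1\le1/2$.

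By counting dimensions, the span of the first $k$ eigenvectors contains a unit vector $x\in\mathcal X_g$. If $\lambda_k>0$, extend $H_g^+x$ by zeros and apply $H$. This gives a circulation $f$ with $f_g=x$ and $\|f\|^2=x'H_g^+x\le1/\lambda_k$. Thus $\pi_g\ge\lambda_k$, and

$$\operatorname{tr}H_g\le(k_g-1)/2+T\pi_g.$$

Regarding each mover as an edge between two groups shows that $\beta\ge\sum_{g:k_g\ge1}(k_g-1)$. Summing the last display over groups with $k_g\ge1$ gives $\beta\le\beta/2+T\mathcal I$. ∎

### Proof of Proposition 4

The entry for $\mathcal S_{\rm group}$ is Theorem 2. The entry for $\mathcal S_{\rm all}$, and the lower bounds for $\mathcal S_{\rm hom}$ and $\mathcal S_{\rm match}$, follow from Corollary 1.1 with $n=6M$ and $\beta=M/\ell$.

For the lower bound under $\mathcal S_{\rm obs}$, use (A.10) with $Y$ selecting the matches of movers. Then $RY=R$ and $HY=H$. Each of these matches lasts one period, so $EYE'$ is diagonal and the same argument applies.

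It remains to prove the upper bounds for $\mathcal S_{\rm match}$, which contains $\mathcal S_{\rm obs}$, and for $\mathcal S_{\rm hom}$. We may assume that $M$ is large.

In group $g$, let $p_g$ and $\tilde p_g$ be the changes in the outcomes of the two stayers. Let $h_g$ be the outcome of the entrant in period 2 less that of the leaver in period 1. Put

$$x_g=(1+\rho/3)(\alpha_{\rm entrant}-\alpha_{\rm leaver}),\qquad \tau=\frac{\rho}{3+\rho}\in[-\tfrac12,\tfrac14],\qquad s=\sum_gx_g^2.$$

Given $\alpha$, the means of $(h_g,p_g,\tilde p_g)$ are $(x_g,\tau x_g,\tau x_g)$. Their errors involve disjoint matches, so all $3M$ errors are uncorrelated. The $x_g$ sum to zero on each ring. By the argument for (A.13), there is a constant $c_0$ such that $s\ge c_0M$ except with probability $C/M$. Define

$$U_0=-\sum_{g\ne g'\text{ in the same ring}}h_gh_{g'},\qquad U_1=\sum_gp_gh_g,\qquad U_2=\sum_gp_g\tilde p_g.$$

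Given $\alpha$, the mean of $U_j$ is $\tau^js$. On the event $s\ge c_0M$, (A.3) bounds the variance of $U_0$ by $C\ell s$ and those of $U_1$ and $U_2$ by $Cs$.

Choose, if one exists, a pair $\hat\tau\in[-\frac12,\frac14]$ and $\hat s\ge c_0M$ satisfying

$$|U_0-\hat s|\le C_0\sqrt{\ell\hat s},\qquad |U_j-\hat\tau^j\hat s|\le C_0\sqrt{\hat s}\quad(j=1,2).$$

For $C_0$ large, the true pair $(\tau,s)$ is feasible with probability at least $3/4$. On that event, put $\delta_j=\tau^js-\hat\tau^j\hat s$. Then

$$s\hat s(\tau-\hat\tau)^2=\delta_1^2-\delta_0\delta_2\le8C_0^2\sqrt\ell\,\max\{s,\hat s\}.$$

Hence $|\hat\tau-\tau|\le C\ell^{1/4}M^{-1/2}$. The same bound holds for $\rho=3\tau/(1-\tau)$.

Under $\mathcal S_{\rm hom}$, use instead

$$U_0=\sum_gh_g^2-\tfrac12\sum_g(p_g-\tilde p_g)^2.$$

Its mean is $s$ and its variance is at most $Cs$. The same argument, with $\ell$ replaced by 1, gives the rate $M^{-1/2}$. ∎
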